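# Minimax Variance Estimation for Mean Tests in High-Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sum-of-squares mean tests for a $p$-dimensional time series are standardized by an estimate of $\mathrm{tr}(\Sigma_\infty^2)$, where $\Sigma_\infty$ is the long-run covariance. We determine how accurately this trace can be estimated from $n$ stationary Gaussian observations with unknown mean. We assume that the trace is of order $p$ and that the autocovariances decay in operator norm at a known polynomial or geometric rate. The minimax relative mean squared error is found up to constants for every $p$. For decay $|k|^{-\alpha-1}$ with $\alpha\ge1/2$ and $p\ge n$, it is the square of the fixed-dimensional rate times an explicit power of $\log n$. For decay $e^{-a|k|}$ and $p\log n/n\to\infty$, it is asymptotic to $8\{\log n/(an)\}^2$. The kernel estimator of Zhang, Chen and Qiu, with any deterministic weights on $o(n)$ lags and an exclusion band $o(n)$, loses a power of $n$ in the first case and a factor of at least two in the second.

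**Key words and phrases:** High dimensionality, hyperbolic cross, long-run covariance, minimax lower bound, U-statistics.

## 1. Introduction

A common way to detect a dense mean shift in many time series is to add up inner products of observations taken at different times. The null variance of such a statistic is, to leading order, proportional to $\tau=\mathrm{tr}(\Sigma_\infty^2)$. Wang and Shao (2020) avoid estimating $\tau$ by self-normalization. Zhang, Chen and Qiu (2025), henceforth ZCQ, show that estimating it gives higher local power. They propose a smoothed band-exclusion (SBE) estimator and prove its ratio consistency under conditions that require $\log p=o(n^{1/5})$. Their kernel and bandwidth come from the fixed-dimensional theory of Andrews (1991), and they leave other variance estimators for future study. We ask how far this part of their procedure can be improved.

Later work provides further upper bounds. Hu, Wang and Feng (2025) use a square window of lag pairs when $p=O(n)$. The sharpest stated rate that we know is in Theorem 2 of Wang, Zhou, Liu and Feng (2026). For sub-Gaussian series with geometrically decaying dependence, $p\ge n$ and $\log p=o(n^{1/8})$, it gives a relative error $O_p(n^{-3/4})$, again with a square window. Lower bounds are known for a scalar spectral density (Samarov, 1977), and for functionals of sparse covariance matrices from independent data (Fan, Rigollet and Wang, 2015). We know of none for $\tau$ in a high-dimensional time series.

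We obtain matching lower and upper bounds for Gaussian series with bounded spectra and a known decay rate, with no relation imposed between $p$ and $n$. Under geometric decay and $p\ge n$, the optimal relative error is of order $\log n/n$, and we identify its constant. Under polynomial decay we identify the rate, including the logarithm. In high dimensions, no deterministic choice of kernel on $o(n)$ lags lets the SBE estimator reach either bound.

The main step is the lower bound. It uses random filters whose coefficients are correlated across lags through a reflected Ornstein–Uhlenbeck process. Several ingredients are borrowed:

- Hiding random regression coefficients by lowering the noise variance is used in Verzelen and Villers (2010).
- We use the van Trees inequality as presented by Gill and Levit (1995).
- Hyperbolic crosses come from approximation theory (Smolyak, 1963), and were applied to higher-order U-statistics by Robins et al. (2008).
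- Wang et al. (2026) also remove the unknown mean by differencing.

Section 2 gives the model. Sections 3 and 4 construct the estimator and the least favorable processes. Section 5 states the minimax risks, and Section 6 treats the SBE estimator. The proofs follow in the Supplementary Material.

## 2. Preliminaries

Let $X_1,\dots,X_n\in\mathbb R^p$ have mean $\mu$ and autocovariances $\Sigma_k=\mathrm{Cov}(X_{t+k},X_t)$. The spectrum is $f(\omega)=\sum_k\Sigma_ke^{-\mathrm ik\omega}$, so that $\Sigma_\infty=f(0)$ and

$$\tau=\sum_{k,l}\theta(k,l),\qquad \theta(k,l)=\mathrm{tr}(\Sigma_k\Sigma_l^{\mathrm T}).$$

The one-sample statistic of ZCQ has leading null variance $2\tau/n^2$. With equal sample sizes, their two-sample variance is the same functional of the difference of the two series. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Assumption 1.** The series is stationary and Gaussian, with $\mu\in\mathbb R^p$ arbitrary.

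**Assumption 2.** For a fixed $L>1$, we have $\tau\ge p/L$ and $\|\Sigma_k\|\le L\rho_k$ for all $k$, where either

$$\text{(P)}\ \ \rho_k=(1+|k|)^{-\alpha-1},\ \alpha>0,\qquad\text{or}\qquad\text{(G)}\ \ \rho_k=e^{-a|k|},\ a>0.$$

Let $\mathcal P$ be the class of these laws, and define

$$\mathcal R(\hat\tau)=\sup_{\mathcal P}\mathrm E(\hat\tau/\tau-1)^2,\qquad \mathcal R^*=\inf_{\hat\tau}\mathcal R(\hat\tau).$$

On $\mathcal P$, we have $|\theta(k,l)|\le L^2p\rho_k\rho_l$ and $\tau\asymp p$. Put $\bar\rho(x)=\sum_{|k|\ge x}\rho_k$. Constants $c,C$ may depend on $L$, $\alpha$, $a$ and the fixed integers $B,g$ below, but never on $n$ or $p$.

For Gaussian data with bounded $\|\Sigma_0\|$, the geometric $\beta$-mixing assumption of ZCQ implies a geometric bound on $\|\Sigma_k\|$, by Davydov's inequality. Condition (G) also covers the autoregressions in their simulations, which do not mix uniformly in $p$ (Han and Wu, 2023). Our lower bounds concern $\mathcal P$. We do not claim them for the smaller class whose mixing constants stay fixed as $p$ grows.

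## 3. Block-Contrast Statistic

The inner product $X_s^{\mathrm T}X_t$ has expectation $\|\mu\|^2+\mathrm{tr}\,\Sigma_{s-t}$. For very large $p$, the second term can dominate the standard deviation at every available lag. We remove both terms exactly.

Fix $B\ge8$ and let $m=\lfloor n/B\rfloor$. Consider the real $B\times B$ arrays that are supported on $\{(i,j):j\ge i+2\}$ and sum to zero along every row, every column and every diagonal $\{j-i=\text{constant}\}$. They form a space of dimension

$$d\ge (B-1)(B-2)/2-3(B-2)=(B-2)(B-7)/2.$$

Take an orthonormal basis $u^1,\dots,u^d$ and set

$$Y^r_{st}=\sum_{i,j}u^r_{ij}\,X_{(i-1)m+s}^{\mathrm T}X_{(j-1)m+t},\qquad 1\le s,t\le m.$$

The row and column constraints make $Y$ invariant to $\mu$, and the diagonal constraints give $\mathrm EY=0$. For a set of lag pairs $\mathcal H=-\mathcal H\subset\{-K,\dots,K\}^2$ with $1\le K\le m/2$, define

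$$\hat\tau_{\mathcal H}=\frac1d\sum_{r=1}^d\sum_{(k,l)\in\mathcal H}\frac{\sum_{s,t}Y^r_{s+k,t+l}Y^r_{st}}{(m-|k|)(m-|l|)},\tag{3.1}$$

where the inner sum keeps all subscripts in $\{1,\dots,m\}$.

**Proposition 1.** *Under Assumptions 1 and 2, for every $p\ge1$,*

$$\mathcal R(\hat\tau_{\mathcal H})\le C\Big[\Big\{\sum_{(k,l)\notin\mathcal H}\rho_k\rho_l+\bar\rho(m/2)\Big\}^2+\frac{|\mathcal H|}{n^2}+\frac K{np}\Big].\tag{3.2}$$

*Under (G), take $\mathcal H=\{|k|+|l|\le K\}$ and $K=\lceil a^{-1}\log(n\log n)\rceil$. Then, uniformly in $p$ as $n\to\infty$,*

$$\mathcal R(\hat\tau_{\mathcal H})\le\Big\{\frac{8B^2}{(B-2)(B-7)}+o(1)\Big\}\Big(\frac{\log n}{an}\Big)^2+\frac{C\log n}{np}.\tag{3.3}$$

When $p$ is large, each lag pair adds the same amount to the variance bound, while omitting it adds $\rho_k\rho_l$ to the bias bound. The window should therefore be a level set of $\rho_k\rho_l$. This is a hyperbolic cross under (P) and a diamond under (G).

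## 4. Least Favorable Processes

A matching lower bound must move $\theta(k,l)$ over the whole level set. Two obstacles arise. The array $\theta$ is a Gram matrix, so its entries cannot be moved freely. The perturbation must also be hidden from the traces $\mathrm{tr}\,\Sigma_k$, which can be estimated very accurately when $p$ is large.

Put $\varrho=\rho$ under (P), and $\varrho_k=e^{-a|k|}(1+|k|)^{-2}$ under (G). In both cases

$$\varrho_0=1,\qquad \varrho_k\le\rho_k,\qquad \sum_l\varrho_l\varrho_{k-l}\le C\varrho_k.\tag{4.1}$$

Take $\epsilon,\lambda\in(0,1)$ and $1\le K\le n$, and let $x_k=\log(\varrho_k/\sqrt\lambda)$. For $\vartheta\in[-1,1]$ and $|k|,|l|\le K$, define

$$S_{kl}(\vartheta)=\epsilon^2\varrho_k\varrho_l\big\{e^{-|x_k-x_l|}+\vartheta e^{-|x_k+x_l|}\big\}.$$

Let $\xi$ be an Ornstein–Uhlenbeck process with covariance $e^{-|x-y|}$. Then $S(\pm1)$ is the covariance matrix of $\epsilon\varrho_k\{\xi(x_k)\pm\xi(-x_k)\}/\sqrt2$. By convexity, every $S(\vartheta)$ is positive semidefinite. Its derivative

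$$\Delta_{kl}=\partial_\vartheta S_{kl}=\epsilon^2\lambda\min\{1,(\varrho_k\varrho_l/\lambda)^2\}\tag{4.2}$$

is constant on the level set $\{\varrho_k\varrho_l\ge\lambda\}$.

Fix $g\ge2$ and split the first $gq$ coordinates into $g$ groups of size $q=\lfloor p/g\rfloor$. Let $A_k$, $|k|\le K$, be $p\times p$ matrices that vanish outside the blocks $(i,j)$ with $1\le j<i\le g$. At each position in these blocks, independently, let the sequence of entries indexed by $k$ have law $N(0,S(\vartheta)/q)$. Put

$$\sigma^2(\omega)=\sum_{k,l}S_{kl}(\vartheta)e^{-\mathrm i(k-l)\omega}\in[0,C\epsilon^2].$$

For small $\epsilon$, let $\zeta_t$ be a centered stationary Gaussian series, independent of $A$, with independent coordinates. A coordinate in group $i$ has spectrum $1-(i-1)\sigma^2(\omega)$, and each leftover coordinate has spectrum one. Define, one group after another,

$$X_t=\sum_{|k|\le K}A_kX_{t-k}+\zeta_t.\tag{4.3}$$

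Given $A$, this is a stationary Gaussian series. Averaged over $A$, it has the autocovariances of white noise for every $\vartheta$.

**Proposition 2.** *Let $N=n+(2g+5)K$, and let $\nu$ be the number of pairs $|k|,|l|\le K$ with $\varrho_k\varrho_l\ge\lambda$. There are constants $C,\epsilon_0>0$, not depending on $K$ or $\lambda$, such that for $\epsilon\le\epsilon_0$ and $p\ge\max(\sqrt n,1/\epsilon)$,*

$$(1+C\epsilon)\sqrt{\mathcal R^*}+\frac Cp\ \ge\ \Big\{\frac g{g-1}\,\frac{N^2}{4\nu}+\frac{CN}p+\frac{\pi^2}{(\epsilon^2\lambda\nu)^2}\Big\}^{-1/2}.\tag{4.4}$$

Two groups suffice for the rates. The exact constant requires $g\to\infty$.

## 5. Minimax Risk

Propositions 1 and 2, with three elementary two-point bounds, determine the risk in every dimension.

**Theorem 1.** *Under Assumptions 1 and 2 with (P), for all sufficiently large $n$ and uniformly in $p\ge1$,*

$$\mathcal R^*\asymp(np)^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{4\alpha}{2\alpha+1}}(\log n)^{\frac{2\alpha+2}{2\alpha+1}}+n^{-2\alpha}.\tag{5.1}$$

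**Theorem 2.** *Under Assumptions 1 and 2 with (G), for all sufficiently large $n$ and uniformly in $p\ge1$,*

$$\mathcal R^*\asymp\frac{\log n}{np}+\frac{\log^2n}{n^2}.$$

*If $n\to\infty$ and $p\log n/n\to\infty$, then*

$$\mathcal R^*=\{8+o(1)\}\Big(\frac{\log n}{an}\Big)^2.\tag{5.2}$$

For fixed $p$, (5.1) reduces to the classical rate $n^{-2\alpha/(2\alpha+1)}$. Additional coordinates first act as additional observations. For $\alpha\ge1/2$, this gain stops at $p\asymp n/(\log n)^{1+1/\alpha}$. The last term of (5.1) comes from unobserved lags, and matters only if $\alpha<1/2$. In particular, ratio consistency on $\mathcal P$ needs no restriction on $p$. The windows attaining these bounds depend on $\alpha$ or $a$, and we do not study adaptation.

The lower bounds remain valid within the linear innovation model of ZCQ (their Assumption 2). The members of $\mathcal P$ used to prove them have symmetric autocovariances, finitely many of them nonzero, with $\|\Sigma_0-I\|+\sum_{k\ne0}\|\Sigma_k\|$ small. Splitting $\Sigma_k=\Sigma_k^+-\Sigma_k^-$ into positive and negative parts gives

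$$f(\omega)=\Big\{\Sigma_0-4\sum_{k\ge1}(\Sigma_k^++\Sigma_k^-)\Big\}+\sum_{k\ge1}\big\{(4+2\cos k\omega)\Sigma_k^++(4-2\cos k\omega)\Sigma_k^-\big\}.$$

This is a finite sum of positive semidefinite matrices times positive scalar spectra. Hence the series has the law of $\Gamma Z_t$, where $Z_t$ has independent Gaussian coordinates.

## 6. Comparison with Kernel Smoothing

The SBE estimator, in equations (4.6), (4.7) and (4.9) of ZCQ, is

$$\tilde\tau=\sum_{k,l}w_kw_l\{G_1(k,l)-G_2(k)-G_2(l)+G_3\}.$$

For an exclusion bandwidth $b\ge1$, and with all time indices in $\{1,\dots,n\}$:

- $G_1(k,l)$ averages $X_{t_2}^{\mathrm T}X_{t_1}X_{t_1-k}^{\mathrm T}X_{t_2+l}$ over $|t_1-t_2|\ge b+|k|+|l|$.
- $G_2(k)$ averages $X_{t_2}^{\mathrm T}X_{t_1}X_{t_1-k}^{\mathrm T}X_{t_3}$ over triples that are pairwise at least $b+|k|$ apart.
- $G_3$ averages $X_{t_1}^{\mathrm T}X_{t_2}X_{t_3}^{\mathrm T}X_{t_4}$ over quadruples that are pairwise at least $b$ apart.

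These index sets are empty at the largest lags, so the weights must be truncated. We allow any kernel, any bandwidth and any truncation of order $o(n)$.

**Theorem 3.** *Let $p\ge2$ and $n\to\infty$. Suppose that the weights are deterministic and even, with $w_0=1$, $|w_k|\le1$, and $w_k=0$ for $|k|>K$. Suppose that $b$ is deterministic and $K+b=o(n)$. Then, under Assumptions 1 and 2,*

$$\mathcal R(\tilde\tau)\ge c\,n^{-\frac{2\alpha}{\alpha+1}}\ \text{ for (P)},\qquad \mathcal R(\tilde\tau)\ge\{16-o(1)\}\Big(1-\frac1p\Big)\Big(\frac{\log n}{an}\Big)^2\ \text{ for (G)}.$$

Under (P), these estimators therefore miss the minimax rate whenever $p/n^{\alpha/(\alpha+1)}\to\infty$. For $\alpha=2$ and $p\ge n$, their risk is at least of order $n^{-4/3}$, while $\mathcal R^*\asymp n^{-8/5}(\log n)^{6/5}$. In the regime of (5.2), they lose a factor of at least two, which is the ratio of the area of a square to that of its inscribed diamond.

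## Supplementary Material

### S1. Proof of Proposition 1

By invariance, take $\mu=0$. Write $\hat\tau_{\mathcal H}=d^{-1}Y^{\mathrm T}WY$, where the symmetric matrix $W$ has entries $\delta_{rr'}v(s-s',t-t')$ and

$$v(k,l)=\frac{1\{(k,l)\in\mathcal H\}}{(m-|k|)(m-|l|)}\le\frac4{m^2}.$$

*Covariance and bias.* Wick's formula gives

$$\mathrm{Cov}(X_s^{\mathrm T}X_t,X_{s'}^{\mathrm T}X_{t'})=\theta(s-s',t-t')+\theta(s-t',t-s').$$

Hence $\Xi=\mathrm{Cov}(Y)=\Xi_0+\Xi_1$, where $\Xi_0$ has entries $\delta_{rr'}\theta(s-s',t-t')$. Each entry of $\Xi_1$ is a sum of at most $2B^4$ terms, with coefficients in $[-1,1]$, of two types:

1. $\theta\big((i-i')m+s-s',\,(j-j')m+t-t'\big)$ with $(i,j)\ne(i',j')$;
2. $\theta\big((i-j')m+s-t',\,(j-i')m+t-s'\big)$.

The absolute row sums of the symmetric matrices $\Xi_0,\Xi_1$ are at most $Cp$, and so are their operator norms.

In type 2 the two arguments differ by more than $2m$, because $j-i,j'-i'\ge2$. One of them therefore exceeds $m$ in absolute value. In type 1, some argument has absolute value at least $m/2$ whenever $|s-s'|,|t-t'|\le K$. Summing over $(s',t')$ first gives

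$$\Big|\mathrm E\hat\tau_{\mathcal H}-\sum_{(k,l)\in\mathcal H}\theta(k,l)\Big|\le Cp\,\bar\rho(m/2).\tag{S.1}$$

*Variance.* Since $\mathrm EY=0$,

$$d^2\,\mathrm{Var}(\hat\tau_{\mathcal H})=2\,\mathrm{tr}(W\Xi W\Xi)+\sum W_{z_1z_2}W_{z_3z_4}\,\mathrm{cum}(Y_{z_1},\dots,Y_{z_4}),\tag{S.2}$$

where $z_h=(r_h,s_h,t_h)$. The first term is at most $2\|\Xi W\|_F^2\le Cp^2|\mathcal H|/n^2$.

For the second term, expand each $Y$ and fix the block labels, for which there are boundedly many choices. The cumulant of four inner products is a sum over those pairings of the eight vectors that connect all four products. Each pairing contributes the trace of a product of four autocovariance matrices. This is at most $pL^4$ times a product of four values of $\rho$.

The weights impose a second matching on the time indices, namely $s_1s_2$, $t_1t_2$, $s_3s_4$, $t_3t_4$. Each of these window edges joins indices at distance at most $K$. The union of the two matchings consists of $h$ alternating cycles. We have $h\le3$, since identical matchings would not connect the first two products to the last two.

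In a cycle with $j$ window edges, drop one window constraint and sum along the resulting path. This gives at most $m(2K+1)^{j-1}(\sum_k\rho_k)^j$. The second term of (S.2) is therefore at most

$$Cp\,m^{-4}\max_{h\le3}m^h(2K+1)^{4-h}\le CpK/n.$$

Together with (S.1) and $\tau\ge p/L$, this proves (3.2).

*The constant.* For the diamond in (3.3), the relative bias is $O\{Ke^{-aK}+\bar\rho(m/2)\}=O(1/n)$. Also $|\mathcal H|\sim2K^2$ and $\|v\|_2^2\sim|\mathcal H|/m^4$.

Let $W_z$ be a column of $W$ with $z=(r,s,t)$ and $2K<s,t\le m-2K$. It is a translate of $v$, supported on indices with $K<s',t'\le m-K$. At such an index, every term of $\Xi_1$ has an argument exceeding $K$ in absolute value. The corresponding absolute column sums of $\Xi_1$ are thus at most $Cp\bar\rho(K)$, and Schur's test gives

$$\|\Xi_1W_z\|_2\le Cp\,\bar\rho(K)^{1/2}\|v\|_2.$$

Moreover,

$$\|\Xi_0W_z\|_2\le\|\theta*v\|_2\le\tau\|v\|_2+L^2p\sum_{k,l}\rho_k\rho_l\|v(\cdot-k,\cdot-l)-v\|_2=\{\tau+o(p)\}\|v\|_2.$$

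The last step uses dominated convergence: a fixed shift changes only $O(K)$ points of the diamond, and $m^2v\to1$ uniformly on it.

The remaining columns form a fraction $O(K/m)$ of all $dm^2$ columns, and each satisfies $\|\Xi W_z\|_2\le Cp\|v\|_2$. Therefore, uniformly over $\mathcal P$ and $p$,

$$\frac{2\|\Xi W\|_F^2}{d^2\tau^2}\le\{1+o(1)\}\frac{2|\mathcal H|}{dm^2}=\{1+o(1)\}\frac{4B^2}{d}\Big(\frac{\log n}{an}\Big)^2.$$

The bound on $d$ gives (3.3). ∎

### S2. Proof of Proposition 2

Constants in this proof do not depend on $\epsilon,\lambda,K$ or $\vartheta$. Put $D=\sum_{k,l}\Delta_{kl}$. By (4.2),

$$D\ge\epsilon^2\lambda\nu,\qquad\|\Delta\|_F^2\le\epsilon^2\lambda D\le D^2/\nu.\tag{S.3}$$

**Step 1: the random spectrum.** Let $J$ be diagonal, equal to $i-1$ on group $i$ and to zero on the leftover coordinates. Put $A(\omega)=\sum_kA_ke^{-\mathrm ik\omega}$. Since $S_{kl}$ depends only on $|k|$ and $|l|$, we have $A_k=A_{-k}$ almost surely, so $A(\omega)$ is real. Given $A$, the spectrum of (4.3) is

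$$f(\omega)=\{I-A(\omega)\}^{-1}\{I-\sigma^2(\omega)J\}\{I-A(\omega)\}^{-\mathrm T}.\tag{S.4}$$

The inverses are polynomials, because $A(\omega)^g=0$.

Let $Z$ have independent $N(0,1/q)$ entries in the allowed blocks and zeros elsewhere. For each $\omega$, the matrix $f(\omega)$ has the law of $F(\sigma(\omega))$, where

$$F(u)=(I-uZ)^{-1}(I-u^2J)(I-uZ)^{-\mathrm T}.$$

Each block of $Z$ has expected norm at most two, so Gaussian concentration gives

$$\mathrm P(\|Z\|>g^2+x)\le e^{-qx^2/2}.\tag{S.5}$$

We need three facts, valid for $u^2\le1/g$.

(a) $\mathrm EF(u)=I$. Indeed, $F(u)$ is the conditional covariance of the solution of $y=uZy+\zeta$, where $\zeta\sim N(0,I-u^2J)$ is independent of $Z$. Group $i$ of $y$ has conditional mean zero given the earlier groups. By induction, its covariance is $(i-1)u^2I+\{1-(i-1)u^2\}I=I$.

(b) $\mathrm{Var}[\mathrm{tr}\{F(u)^2\}]\le C$, and $\mathrm{Var}[\mathrm{tr}\{\Pi F(u)\}]\le C$ for every coordinate projection $\Pi$. Both traces are sums of boundedly many traces of words of bounded length. Their gradients in $Z$ have Frobenius norm at most $C\sqrt p(1+\|Z\|)^{4g}$. The Gaussian Poincaré inequality and (S.5) bound the variances by $Cp/q\le C$.

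(c) $p^{-1}\mathrm E\,\mathrm{tr}\{F(u)^2\}=\phi(u^2)$, where $\phi$ is a polynomial of bounded degree with bounded coefficients and $\phi'(0)=g(g-1)q/p$. Odd powers vanish by the symmetry $Z\mapsto-Z$, and the coefficients are bounded by (S.5). By (a), $\mathrm E\,\mathrm{tr}F^2=p+\mathrm E\|F-I\|_F^2$. The coefficient of $u^2$ in this expression is $\mathrm E\|Z+Z^{\mathrm T}\|_F^2=g(g-1)q$.

Let $\psi(\vartheta)=\mathrm E_\vartheta(\tau/p)=\phi(\sigma^2(0))$. Since $\partial_\vartheta\sigma^2(0)=D$ and $p\ge1/\epsilon$,

$$\psi'(\vartheta)\ge(1-C\epsilon)(g-1)D,\qquad \mathrm E_\vartheta(\tau/p-\psi)^2\le C/p^2.\tag{S.6}$$

**Step 2: membership in $\mathcal P$.** Each $A_k$ has the law of $S_{kk}^{1/2}Z$, and $S_{kk}\le2\epsilon^2\varrho_k^2$. Let $\mathcal E$ be the event that $\|A_k\|\le\sqrt2(g^2+1)\epsilon\varrho_k$ for all $k$. By (S.5) and $n\le p^2$,

$$\mathrm P(\mathcal E^c)\le3ne^{-q/2}\le Cp^{-4}.$$

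By (4.1), the Fourier coefficients of $\sigma^2$ are bounded by $C\epsilon^2\varrho_k$. Expanding (S.4) and applying (4.1) repeatedly shows that, on $\mathcal E$,

$$\|\Sigma_k-\delta_{k0}I\|\le C\epsilon\varrho_k\quad\text{for all }k.$$

Thus, for small $\epsilon_0$, the conditional law belongs to $\mathcal P$ on $\mathcal E$, and $|\tau/p-1|\le C\epsilon$ there.

Put $\Lambda=\sup_\omega\|f(\omega)\|$. Always $\Lambda\le(1+\sum_k\|A_k\|)^{2g}$, so each moment of $\Lambda$ is bounded, by Minkowski's inequality and (S.5). Splitting according to $\mathcal E$ gives $\mathrm E\Lambda^2\le1+C\epsilon$.

**Step 3: information in the mixture.** Give the statistician more data, by revealing group $i$, denoted $X^{(i)}$, on

$$I_i=\{1-(g-i)K,\dots,n+(g-i)K\}.$$

The revealed earlier groups contain every regressor needed for group $i$. They are independent of the rows of $A$ and the noise belonging to group $i$. Integrating out these rows shows that, given the earlier groups, the $q$ coordinate series of group $i$ are independent $N(0,\Omega_i)$. Here

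$$\Omega_i(s,t)=\delta_{st}+\sum_{k,l}S_{kl}(\vartheta)V_i(s-k,t-l),\qquad V_i(s,t)=\sum_{j<i}\big\{q^{-1}X_s^{(j)\mathrm T}X_t^{(j)}-\delta_{st}\big\}.$$

The matrix $\Omega_i$ dominates the noise covariance, so $\Omega_i\succeq(1-C\epsilon^2)I$. The first group and the leftover coordinates have laws free of $\vartheta$. The mixture density is therefore positive and smooth in $\vartheta$, and its score is a sum of orthogonal centered conditional scores. Its Fisher information is

$$\mathcal I(\vartheta)=\frac q2\sum_{i=2}^g\mathrm E\,\mathrm{tr}\{(\Omega_i^{-1}\dot\Omega_i)^2\}\le(1+C\epsilon)\frac q2\sum_{i=2}^g\mathrm E\|\dot\Omega_i\|_F^2,$$

where $\dot\Omega_i(s,t)=\sum_{k,l}\Delta_{kl}V_i(s-k,t-l)$.

To evaluate the last expectation, condition on $A$. Up to a constant, $\dot\Omega_i(s,t)$ is then a quadratic form in a centered Gaussian vector whose covariance has norm at most $\Lambda$. The matrix of the form is $q^{-1}T\otimes I_{(i-1)q}$, where $T_{s't'}=\Delta_{s-s',t-t'}$. The supports of $T$ and $T^{\mathrm T}$ are disjoint if $|s-t|>2K$. Hence

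$$\mathrm{Var}\{\dot\Omega_i(s,t)\mid A\}\le\frac{2\Lambda^2(i-1)}q\Big\|\frac{T+T^{\mathrm T}}2\Big\|_F^2\le\frac{\Lambda^2(i-1)}q\|\Delta\|_F^2\big(1+1\{|s-t|\le2K\}\big).$$

The last factor sums to at most $N^2$ over $s,t\in I_i$.

Next, $\mathrm E\{V_i(s,t)\mid A\}=h_i(s-t)$. Here $h_i$ is the sequence of Fourier coefficients of $q^{-1}\mathrm{tr}[\Pi_i\{f(\omega)-I\}]$, and $\Pi_i$ projects on the first $i-1$ groups. Parseval's identity, (a) and (b) give $\mathrm E\|h_i\|_2^2\le C/q^2$. By Young's inequality,

$$\sum_{s,t\in I_i}\big[\mathrm E\{\dot\Omega_i(s,t)\mid A\}\big]^2\le ND^2\|h_i\|_2^2.$$

Combining these bounds with (S.3) and Step 2,

$$\mathcal I(\vartheta)\le(1+C\epsilon)\frac{g(g-1)N^2D^2}{4\nu}+\frac{CND^2}p.\tag{S.7}$$

**Step 4: conclusion.** Consider a smooth family with centered scores, and a smooth prior density $\varpi$ vanishing at the endpoints. The van Trees inequality (Gill and Levit, 1995) states that every estimator $\hat\psi$ satisfies

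$$\int\mathrm E_\vartheta(\hat\psi-\psi)^2\varpi\ \ge\ \frac{(\int\psi'\varpi)^2}{\int\mathcal I\varpi+\int(\varpi')^2/\varpi}.$$

Take $\varpi(\vartheta)=\cos^2(\pi\vartheta/2)$, for which the last integral is $\pi^2$. By (S.3), (S.6) and (S.7), the quantity $\sup_\vartheta\{\mathrm E_\vartheta(\hat\tau/p-\psi)^2\}^{1/2}$ is at least $1-C\epsilon$ times the right side of (4.4).

We may assume $0\le\hat\tau\le Cp$, since projecting onto an interval containing all values of $\tau$ on $\mathcal P$ does not increase the risk. Decompose

$$\hat\tau/p-\psi=p^{-1}(\hat\tau-\tau)1_{\mathcal E}+p^{-1}(\hat\tau-\tau)1_{\mathcal E^c}+(\tau/p-\psi).$$

By Step 2, the first term has $L^2$ norm at most $(1+C\epsilon)\mathcal R(\hat\tau)^{1/2}$. Since $\tau\le p\Lambda^2$, the second has norm at most $C\,\mathrm P(\mathcal E^c)^{1/4}\le C/p$. The third has norm at most $C/p$ by (S.6). This proves (4.4). ∎

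### S3. Proofs of Theorems 1 and 2

*Two-point bounds.* Compare standard white noise with the centered series having $\Sigma_k=(\delta_{k0}+h1\{k\in E\})I$. Here $E$ is a finite symmetric set, and $0<h\le\epsilon\min_{k\in E}\rho_k$ for a small fixed $\epsilon$. Both laws belong to $\mathcal P$, and their values of $\tau/p$ are $1$ and $(1+h|E|)^2$. Their Kullback–Leibler divergence is at most $Cnp|E|h^2$, and it is zero if $E$ contains no lag with $|k|<n$. When the divergence is small, Le Cam's two-point inequality gives $\mathcal R^*\ge c(h|E|)^2$. We make three choices.

- Under (P), take $E=\{|k|\le K\}$, $K=\lceil(np)^{1/(2\alpha+1)}\rceil$ and $h=\epsilon\rho_K$. This gives $\mathcal R^*\ge c(np)^{-2\alpha/(2\alpha+1)}$.
- Under (P), take $E=\{n\le|k|\le2n\}$ and $h=\epsilon\rho_{2n}$. This gives $\mathcal R^*\ge cn^{-2\alpha}$.
- Under (G), take $E=\{|k|\le K\}$, $K=\lfloor(2a)^{-1}\log n\rfloor$ and $h=\epsilon(npK)^{-1/2}$. This gives $\mathcal R^*\ge c\log n/(np)$.

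*Theorem 1.* Let $M=(n^2\log n)^{1/(2\alpha+1)}$. The middle term of (5.1) is

$$r_n=M\log n/n^2=M^{-2\alpha}\log^2n.$$

For the upper bound, take $B=8$, $K=\lfloor\min\{(np)^{1/(2\alpha+1)},m/2\}\rfloor$ and

$$\mathcal H=\{(k,l):|k|,|l|\le K,\ (1+|k|)(1+|l|)\le M\}.$$

Summing over one lag at a time gives

$$|\mathcal H|\le CM\log n,\qquad \sum_{(k,l)\notin\mathcal H}\rho_k\rho_l\le C(K^{-\alpha}+M^{-\alpha}\log n).$$

Thus (3.2) yields the upper bound.

It remains to show $\mathcal R^*\ge cr_n$. If $p\le n/(\log n)^{1+1/\alpha}$, this follows from the first two-point bound. Otherwise, apply Proposition 2 with $g=2$, $K=n$, $\epsilon=\epsilon_0$ and $\lambda=M^{-\alpha-1}$.

Choose $\delta\in(0,1/2)$ such that $M^{1/2+\delta}\le n$ for large $n$. Counting the pairs with $M^{1/2-\delta}\le1+|k|\le M^{1/2}$ gives $\nu\ge cM\log n$. Then $N^2/\nu$ and $(\lambda\nu)^{-2}$ are both at most $C/r_n$. In the present range of $p$, also $N/p=o(1/r_n)$ and $1/p=o(r_n^{1/2})$. So (4.4) gives $\mathcal R^*\ge cr_n$. ∎

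*Theorem 2.* The upper bounds follow from (3.3). For (5.2), let $n\to\infty$ and then $B\to\infty$.

For the lower bounds, apply Proposition 2 with $\lambda=1/n$ and $K=\lceil a^{-1}\log n\rceil$. Then $N\sim n$. Every pair with $a(|k|+|l|)\le\log n-4\log(1+K)$ is counted by $\nu$, and no pair with $a(|k|+|l|)>\log n$ is. Hence $\nu\sim2a^{-2}\log^2n$.

For fixed $g,\epsilon$ and $p\ge n/\log n$, the last two terms in braces in (4.4) are $o(N^2/\nu)$. Therefore

$$(1+C\epsilon)\sqrt{\mathcal R^*}+\frac Cp\ge\{1-o(1)\}\Big\{\frac{8(g-1)}g\Big\}^{1/2}\frac{\log n}{an}.$$

If $p\log n/n\to\infty$, let $n\to\infty$, then $\epsilon\to0$, and then $g\to\infty$. This proves (5.2).

The same display gives $\mathcal R^*\ge c\log^2n/n^2$ whenever $p\ge C_1n/\log n$, for a large constant $C_1$. For smaller $p$, that bound follows from the third two-point bound. ∎

### S4. Proof of Theorem 3

Put $\bar w=\sum_kw_k$ and $Q=\sum_{k\ne0}w_k^2$.

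*Bias.* Take $\mu=0$ and $\Sigma_k=(\delta_{k0}+z\eta_k)I$ with $z=\pm1$. Here $\eta$ is even, $\eta_0=0$, and $|\eta_k|=\epsilon\rho_k$ otherwise. For small fixed $\epsilon$, both laws belong to $\mathcal P$. By Wick's formula, the bias is a quadratic polynomial in $z$. For one of the two signs, its absolute value is at least that of its linear coefficient.

A linear term arises only from a pairing that joins two equal times. This happens in $G_1(k,l)$ when $k=0$ or $l=0$, in $G_2(k)$ when $k=0$, and never in $G_3$. The linear coefficient of the bias is therefore

$$2p\sum_{k\ne0}(w_k-1-\bar w\pi_k)\eta_k,$$

where $\pi_k=\pi_{-k}\le C/n$ is the proportion of triples in $G_2(0)$ with $t_2-t_3=k$. Choosing the signs of $\eta$ gives

$$\mathcal R(\tilde\tau)^{1/2}\ge c\sum_{k\ne0}\rho_k|1-w_k+\bar w\pi_k|,\qquad\sup_k|\bar w\pi_k|=o(1).\tag{S.8}$$

*Variance.* Suppose $Q\ge1$, and let the data be standard white noise. Expand $\tilde\tau$ in products of two inner products. A product with four distinct times is odd in each of its vectors. It is therefore centered, and orthogonal to every product with a different set of times.

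The three products on a given set of four times have variances $p^2$ and covariances $p$. Thus $\mathrm{Var}(\tilde\tau)$ is at least $p^2-p$ times the sum of the squared coefficients of the products with four distinct times.

Keep only the products $X_s^{\mathrm T}X_t\,X_{s+k}^{\mathrm T}X_{t+l}$ with

$$1\le k\le K,\qquad 1\le|l|\le K,\qquad s\ge1,\qquad s+b+4K<t\le n-K.$$

They are distinct, and there are $\{1/2+o(1)\}n^2$ choices of $(s,t)$. Each occurs four times among the $G_1$ terms with lags at most $K$. Its coefficient is, uniformly,

$$\{4+o(1)\}\frac{w_kw_l}{n^2}+O\Big\{\frac{|\bar w|(|w_k|+|w_l|)}{n^3}+\frac{\bar w^2}{n^4}\Big\},$$

where the remainder comes from $G_2$ and $G_3$. Since $\bar w^2\le CKQ$, the remainder has $\ell_2$ norm $O(KQ/n^3)=o(Q/n^2)$ over $(k,l)$. The squares of the main term sum to $\{8+o(1)\}Q^2/n^4$. Consequently,

$$\mathcal R(\tilde\tau)\ge\{4-o(1)\}(1-1/p)\,Q^2/n^2.\tag{S.9}$$

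*Case (P).* Let $\ell=\lceil n^{1/(\alpha+1)}\rceil$. If $w_k\ge1/2$ for at least half of $k=1,\dots,\ell$, then $Q\ge\ell/4$, and (S.9) gives risk at least $c\ell^2/n^2$. Otherwise (S.8) gives risk at least $c(\ell\rho_\ell)^2$. Both quantities are of order $n^{-2\alpha/(\alpha+1)}$.

*Case (G).* It suffices to consider those $n$ for which $\mathcal R(\tilde\tau)\le16\{\log n/(an)\}^2$. For these, (S.8) gives

$$|1-w_k|\le Ce^{a|k|}\log n/n+o(1).$$

For every fixed $\delta>0$, it follows that $w_k\to1$ uniformly over $|k|\le(1-\delta)a^{-1}\log n$. Hence $Q\ge\{2-o(1)\}a^{-1}\log n$, and (S.9) completes the proof. ∎

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* **59**, 817–858.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *The Annals of Statistics* **43**, 2706–2737.

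Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Han, F. and Wu, W. B. (2023). Probability inequalities for high dimensional time series under a triangular array framework. Springer, London; arXiv:1907.06577.

Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Samarov, A. M. (1977). Lower bound for the risk of spectral density estimates. *Problems of Information Transmission* **13**.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* **4**, 240–243.

Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *The Annals of Statistics* **38**, 704–752.

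Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *The Annals of Statistics* **48**, 2728–2758.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statistica Sinica* **35**, 171–201.
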